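# Sharp Regret Bounds for Asynchronous Peer-to-Peer Electricity Markets with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous peer-to-peer (P2P) market, idle agents keep their positions, active agents trade, and the grid must remain secure throughout. We determine the worst-case welfare loss when agents are coupled through $k$ linear quantities, such as balances and line flows. We assume convex costs, fixed operating ranges, free resale, and agents that are active independently with probability at least $p$. Active agents split at random into $J$ groups, each of which clears once per period. We use a capped regret, in which any agent may be exempted from the benchmark at a charge $B$ per period. Over $T$ periods its expectation is**

$$O\Big(\frac{W}{p}+\frac{k}{p}\,(JBT)^{\frac{k}{k+1}}\,W^{\frac1{k+1}}\Big),$$

**where $W$ bounds the initial welfare gap plus the variation of the costs. The same bound holds for ordinary regret when prices are bounded so that no agent has more than $B$ at stake. No smoothness or conditioning constant appears. For $p\le 1/2$, while the bound is nontrivial and exceeds a constant times $kB$ per period, no mechanism using the same groups does better in the worst case, even with knowledge of the future. This holds up to an absolute constant for capped regret and a logarithmic factor for ordinary regret. With constant costs and large $k$ and $J/p$, there is a sharp threshold at a capped gap of $kJB/p$. Levels above it are reached quickly, while reaching a fixed fraction of it can take time exponential in $k$, with an exponent that we identify.**

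***Index Terms*—Real-time P2P markets, asynchronous trading, multilateral trades, non-stationary regret, fractional Helly theorem.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ T,\ J$ | Numbers of agents, periods and trading groups. |
| $k$ | Number of coupled quantities, $k\ge1$. |
| $p_n,\ p$ | Active rate of agent $n$, and a lower bound on all rates. |
| $x_n,\ z,\ \lambda$ | Position of agent $n$, aggregate position, and price vector. |
| $C_{n,t},\ C_0$ | Costs of agent $n$ and of the system operator. |
| $\ell_n,\ \ell_0$ | Their lost opportunity costs. |
| $\Gamma_t,\ D_t$ | Welfare gap and capped welfare gap. |
| $R,\ R_B$ | Regret and capped regret. |
| $B,\ W$ | Cap per agent and variation budget. |

## I. INTRODUCTION

P2P electricity markets let owners of distributed energy resources trade directly. In real time, such a market cannot wait until every participant is available. Guo et al. [1], building on [2], therefore proposed an asynchronous market in which agents negotiate once per period and contracts with idle agents stay frozen. They model activity by Bernoulli trials, restore balance before each delivery, and add a system operator (SO) for the network limits. They state a regret bound of order $N^2\sqrt T$, with a factor exponential in the maximal delay. The network limits do not enter that analysis.

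These limits make asynchrony difficult. Wu and Varaiya [3] showed that profitable multilateral trades lead to the efficient dispatch (see also [4]), but congestion can require trades with many parties. With $k$ coupled quantities, an improving trade may need $k+1$ particular agents. They are all active with probability $p^{k+1}$. The exponential waiting time that [1] observes in synchronous markets thus threatens to return. The question is how much welfare is really lost when only a random part of the market can move.

Existing results, summarized in Table I, do not answer it. Asynchronous splitting methods [5]–[7] compute one dispatch, and their intermediate iterates need not be feasible. Work on small coalitions [8], [9] describes allocations that no such coalition can improve, but not the speed of random trading. Random trading can be viewed as randomized subspace descent [10]. For nonsmooth costs under $k$ general constraints, the bound of Necoara and Patrascu [11] is exponential in $k$. Reddi et al. [12] and Necoara and Takáč [13] avoid this for smooth costs, or for a plain sum constraint, with rates that depend on smoothness and conditioning.

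**TABLE I: Guarantees for trading by subsets of agents**

| Approach | Setting | Guarantee |
|---|---|---|
| Online asynchronous negotiation [1] | Convex costs, reciprocity constraints | Stated regret $O(N^2\sqrt T)$ for bounded delay and path variation |
| Multilateral trades [3], [4] | Convex costs, line limits | Convergence to the optimum |
| Random coordinate descent [11] | Composite costs, $k$ constraints | Rate exponential in $k$ |
| Random subspace descent [10], [12], [13] | Smooth costs or a sum constraint | Rate depends on smoothness and conditioning |
| This paper | Convex costs, $k$ constraints | Minimax capped regret up to an absolute constant, in the range of Theorem 2 |

Our contributions are as follows.

- We bound the regret of a parameter-free mechanism in which random groups clear separately. It keeps the grid secure in every period, and each active agent exchanges one message with its group (Theorem 1).
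- We prove matching lower bounds for all mechanisms that use the same groups, when $p\le1/2$ and the loss per period is at least a large constant times $kB$ (Theorem 2). In this range the exponent of $T$ is $k/(k+1)$, which is $1/2$ only for a single coupled quantity.
- For constant costs we locate a sharp threshold (Theorem 3). The exponential waiting time is real, but it affects only the last $kJ/p$ agents' worth of capped gap, however large the market is.
- We treat markets in which few limits bind and, under price caps, markets with nonconvex costs (Section V).

The main idea is that a group fails to trade when one price satisfies all its members. The prices that satisfy an agent form a convex set, so the group's gain is governed by the intersections of random convex sets. We control these with the theorem of Kalai [14] and Eckhoff [15], and with a resampling argument in the style of Clarkson and Shor [17]. A related binomial bound underlies scenario optimization [18].

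Section II gives the model and Section III the mechanism. Section IV states the main results, Section V gives extensions, and Section VI discusses limitations. The proofs are in the appendices.

## II. REAL-TIME P2P ELECTRICITY MARKET MODEL

### A. Peer-to-Peer Trading and Network Constraints

Let $\Omega=\{1,\dots,N\}$ be the set of agents. As in [1], they are non-strategic. Any two may trade and resale is allowed, so only net positions matter.

The *position* $x_n\in X_n\subset\mathbb R^k$ lists the contributions of agent $n$ to the $k$ coupled quantities. For example, an injection $E_n$ gives $x_n=E_na_n$. The first entry of $a_n$ is $1$, and the others are the sensitivities of the monitored flows and voltages in a linearized grid model. The coordinates may also be different products or delivery intervals.

In period $t$, agent $n$ has cost net of benefit $C_{n,t}(x_n)$. The set $X_n$ is fixed, since a frozen position must remain admissible. A shortfall of renewable output is charged through the cost.

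The SO has cost $C_0(z)$, where $z=\sum_nx_n$. This cost is finite exactly on the *secure set* $Z$, and it may include balancing services. A profile $x\in\prod_nX_n$ is *feasible* if $z\in Z$.

### B. Social Welfare and Regret

The total cost is $F_t(x)=C_0(z)+\sum_nC_{n,t}(x_n)$. For feasible $x$ and $K\subseteq\Omega$, let

$$\Gamma_t(x\mid K)=F_t(x)-\min\{F_t(y):\ y\text{ feasible},\ y_n=x_n\text{ for }n\in K\}.$$

The *welfare gap* is $\Gamma_t(x)=\Gamma_t(x\mid\emptyset)$. For any fixed $B>0$, the *capped gap* is

$$D_t(x)=\min_{K\subseteq\Omega}\{B|K|+\Gamma_t(x\mid K)\}. \tag{1}$$

Thus $D_t(x)\le dB$ implies that $x$ is within $dB$ of optimal once at most $d$ agents are held fixed. If $x_t$ is the profile delivered in period $t$, we set

$$R(T)=\sum_{t=1}^T\Gamma_t(x_t),\qquad R_B(T)=\sum_{t=1}^TD_t(x_t).$$

Some cap is needed. If every improvement requires the same $k$ large agents, the whole gap persists for at least $p^{-k}$ periods on average. Definition (1) charges $B$ for each such agent. Assumption 2 below instead limits prices, and then no exemptions are needed.

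## III. ASYNCHRONOUS NEGOTIATION MECHANISM

### A. Asynchronous Mechanisms

In each period, every active agent joins one of $J$ groups uniformly at random. Write $S_1,\dots,S_J$ for the groups, $x$ for the inherited profile, and $\Delta_j$ for the net change of position in $S_j$.

An *asynchronous mechanism* is any rule that leaves idle agents' positions unchanged and satisfies

$$z+J\Delta_j\in Z,\qquad j=1,\dots,J. \tag{2}$$

It may use any information, including future costs and activity. For $J=1$, condition (2) is just feasibility. For $J>1$, it gives each group a share $1/J$ of the remaining margin, so that groups need not consult each other.

### B. Group Clearing

The SO announces $z$, and each active agent sends its cost curve to its group. Group $S$ moves to a maximizer of

$$G(S)=\max_{y_n\in X_n,\ n\in S}\ \sum_{n\in S}\big[C_{n,t}(x_n)-C_{n,t}(y_n)\big]+\frac{C_0(z)-C_0(z+J\Delta)}{J}, \tag{3}$$

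where $\Delta=\sum_{n\in S}(y_n-x_n)$. This scaling of a shared cost is familiar from distributed optimization [19]. The new aggregate is the average of the points $z+J\Delta_j$. For convex $C_0$ it is therefore secure, and

$$F_t(x_t)\le F_t(x_{t-1})-\sum_jG(S_j). \tag{4}$$

### C. Prices

At a price $\lambda\in\mathbb R^k$, define the *lost opportunity costs*

$$\ell_n(\lambda)=\max_{y\in X_n}\big[\lambda\cdot(y-x_n)-C_{n,t}(y)+C_{n,t}(x_n)\big],$$

$$\ell_0(\lambda)=\sup_{z'}\big[-\lambda\cdot(z'-z)-C_0(z')+C_0(z)\big].$$

They are nonnegative, convex and lower semicontinuous, and $\ell_n$ is finite for $n\ge1$. Under Assumption 1(a) below, Lagrangian duality with polyhedral constraints [20, Sec. 28] gives

$$G(S)=\min_\lambda\Big[\frac{\ell_0(\lambda)}J+\sum_{n\in S}\ell_n(\lambda)\Big]. \tag{5}$$

A minimizer is a *clearing price*. Each member's standing payment is increased by $\lambda\cdot(y_n-x_n)$, where $\lambda$ is its group's clearing price.

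Applying (5) with $J=1$ and $S=\Omega\setminus K$, and minimizing over $K$, gives

$$D_t(x)=\min_\lambda\Big[\ell_0(\lambda)+\sum_n\min\{\ell_n(\lambda),B\}\Big]. \tag{6}$$

## IV. MARKET ANALYSIS

### A. Regret Analysis

Write $\operatorname{osc}_Xf=\max_Xf-\min_Xf$.

**Assumption 1.**

*(a) Each $X_n$ is a polytope, each $C_{n,t}$ is finite and convex, and $C_0$ is polyhedral convex. The initial profile $x_0$ is feasible.*

*(b) Agent $n$ is active with probability $p_n\ge p>0$. Activity and group choices are independent across agents and periods.*

*(c) With $v_t=\sum_n\operatorname{osc}_{X_n}(C_{n,t}-C_{n,t-1})$, we have $\Gamma_1(x_0)+\sum_{t=2}^Tv_t\le W$, where $W>0$.*

Part (c) is a variation budget on the costs, as in [21]. It differs from the path variation of the optimum used in [1]. The next assumption is needed only for statements about ordinary regret.

**Assumption 2 (bounded prices).** *There is a closed convex set $\Lambda$ that contains a clearing price for every group, period and feasible profile. For all $\lambda\in\Lambda$, $n$ and $t$, the function $y\mapsto\lambda\cdot y-C_{n,t}(y)$ has oscillation at most $B$ on $X_n$.*

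Assumption 2 holds under a price cap. Suppose the SO can inject or withdraw power at every bus at unit cost $\bar\pi$, and marginal costs are at most $\bar\pi$ in absolute value. Then $\ell_0(\lambda)<\infty$ forces $|\lambda\cdot a_n|\le\bar\pi$. We may take $\Lambda=\{\ell_0<\infty\}$ and let $B$ be $2\bar\pi$ times the widest operating range.

Define

$$w=\frac W{JBT},\qquad U=\frac{JB}p\Big(w+k\,w^{\frac1{k+1}}\Big),\qquad H=\min\{U,\ W,\ NB\}.$$

**Theorem 1.** *Under Assumption 1, group clearing satisfies $\mathbb ER_B(T)\le5HT$. In particular,*

$$\mathbb ER_B(T)\le\frac5p\Big(W+k\,(JBT)^{\frac k{k+1}}W^{\frac1{k+1}}\Big).$$

*If Assumption 2 also holds, the same bounds hold for $\mathbb ER(T)$.*

*Proof.* See Appendix A. □

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $p\le1/2$, $T\ge4$ and $H\ge CkB$. There are markets with $N$ agents, all of rate $p$, that satisfy Assumption 1 and in which, respectively:*

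*(a) every asynchronous mechanism has $\mathbb ER_B(T)\ge cHT$;*

*(b) Assumption 2 holds, and every asynchronous mechanism has $\mathbb ER(T)\ge cHT/s$, where $s=\min\{k,\lceil\ln(e+k/w)\rceil\}$.*

*Proof.* See Appendix B. □

To interpret the result, let $m=pN/J$ be the mean group size and $v=W/(NBT)$ the volatility per agent. Fix $k,m,v,p$, with $p\le1/2$, and let $N$ and $T$ be large. The minimax capped loss per agent and period, in units of $B$, is then

$$\Theta\Big(\min\Big\{1,\ \frac vp+\frac km\Big(\frac{mv}p\Big)^{\frac1{k+1}}\Big\}\Big).$$

The first term is the cost of stale positions, which is present even without coupling. The second is the cost of finding trading partners. Groups of mean size $kp/v$ already make the second term as small as the first, regardless of $N$.

Random activity cannot be replaced by bounded delay alone. Take $k=2$ and $Z=\{0\}$, and let three agents trade multiples of $e_1$, $e_2$ and $-e_1-e_2$. If they are active two at a time in rotation, every pair meets every three periods, but no trade is possible.

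### B. The Participation Threshold

Now let the costs be constant in time. Let $\tau(d)$ be the first $t\ge0$ with $D(x_t)\le dB$. Write $\mathrm{Poi}(\mu)$ for a Poisson variable with mean $\mu$, and put $I(u)=u-1-\ln u$.

**Theorem 3.** *(a) Under Assumption 1 with constant costs, group clearing satisfies, for every $d>0$,*

$$\mathbb E\tau(d)\le\frac{W}{JB\,\Pr\{\mathrm{Poi}(pd/J)>k\}}.$$

*This is at most $2W/(JB)$ if $d\ge(k+1)J/p$. If $d=ukJ/p$ with $u\le1$, it is at most $\frac{2e\sqrt k}{u}\frac W{JB}e^{kI(u)}$.*

*(b) Let $r\ge4$ be an integer, and let $M\ge r^3k$ be a multiple of $r$ with $u=pM/(kJ)\le1$. There is a market with $M$ agents of rate $p$ and constant costs, satisfying Assumption 1 with $W=rMB$, in which every asynchronous mechanism has*

$$\mathbb E\tau\big((1-3/r)M\big)\ge\frac{e^{kI(u)}}{2rp}.$$

*Proof.* See Appendix C. □

Part (b) allows $r$ to be large when $J/p$ is large. Hence neither the threshold $kJ/p$ nor the exponent $I(u)$ can be improved in general. A group trades readily as long as it expects more than $k$ dissatisfied members.

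### C. Properties of the Mechanism

We examine the properties discussed in [1], under Assumption 1.

*1) Market efficiency:* This is quantified by Theorems 1–3.

*2) Voluntary participation:* An agent's outside option is its frozen position. At the clearing price, $y_n$ is a best response. Being active therefore raises the agent's current profit by $\ell_n(\lambda)\ge0$. A frozen position can still become unprofitable when costs change.

*3) Revenue adequacy:* The point $z+J\Delta_j$ is the SO's best response to the price $\lambda_j$ of group $j$. Hence $-\lambda_j\cdot\Delta_j\ge[C_0(z+J\Delta_j)-C_0(z)]/J$. Summing over $j$ and using convexity, the SO's revenue net of $C_0$ never decreases. An SO that starts without a deficit never has one.

*4) Fairness:* Suppose prices are selected anonymously, and agents $n,n'$ have the same range, cost and position. The event that they share a group contributes equally to their expected gains. The difference of these gains is thus $(p_n-p_{n'})A$, where $A\ge0$ is the expected gain of either in a group without the other. The more reliable agent gains at least as much.

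*5) Incentive compatibility:* As in [1], this is not guaranteed.

## V. EXTENSIONS

The following results are proved in Appendix D. The first describes recovery from a shock.

**Corollary 1.** *Under Assumptions 1 and 2 with constant costs, group clearing satisfies, for $t\ge1$,*

$$\mathbb E\Gamma(x_t)\le\max\Big\{We^{-pt/12},\ \frac{6kJB}p\Big(\frac{24}{pt}\Big)^{1/k}\Big\}.$$

A grid may have many monitored limits, of which few bind. A limit that does not bind has price zero, so the next result applies.

**Corollary 2.** *Let Assumption 1 hold. Suppose that, in every period and at every feasible profile, a random group has a clearing price with at most $\sigma$ nonzero coordinates in expectation. Then group clearing satisfies*

$$\mathbb ER_B(T)\le\frac{4W+JBT\,(2+3\sigma\log_4(4k))}p.$$

Nonconvex costs, noted as a difficulty in [1], can be handled under a price cap.

**Corollary 3.** *In Assumption 1, require only that $X_n$ be compact and $C_{n,t}$ continuous. Suppose the oscillation bound of Assumption 2 holds on $\Lambda=\{\ell_0<\infty\}$. If each group solves (3), then $\mathbb ER(T)\le(4W+9kJBT)/p$.*

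In this last case clearing prices need not support the trades, and the surplus must be shared through side payments.

## VI. CONCLUSION

Under independent activity, the worst-case cost of asynchronous trading consists of a staleness term and a coordination term. The coordination term is governed by the number of coupled quantities relative to the group size. In the range of Theorem 2, clearing random groups is optimal for capped regret up to an absolute constant.

Several limitations remain. Groups exchange cost curves, which is more than the single price and quantity per link of [1]. Strategic bids, correlated outages and restrictions on resale are not covered. The lower bounds on the coordination term use exact balance, and a tolerance for imbalance might reduce that term. For ordinary regret, a factor $s$ separates the two bounds.

## APPENDIX A
## PROOF OF THE REGRET UPPER BOUND

We use the following consequence of the theorem of Kalai [14] and Eckhoff [15]. It is stated in this form as the one-color case of [16, Thm. 10].

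**Fact 1.** *Suppose no point of $\mathbb R^k$ lies in more than $r$ members of a family of $n\ge r$ convex sets, with repetitions allowed. Then at most $\sum_{j=0}^k\binom{n-r}j\binom r{i-j}$ subfamilies of size $i$ have a common point.*

Let $\Lambda\subseteq\mathbb R^k$ be nonempty, closed and convex. Let $\varphi_0,\dots,\varphi_N$ be lower semicontinuous convex functions with values in $[0,\infty]$. For each $n$, independently draw a Poisson process of *thresholds* of rate $q$ on a bounded interval $[0,b_n]$. Each threshold $\xi$ gives the set $\{\lambda\in\Lambda:\varphi_n(\lambda)\le\xi\}$.

Let $Y(\lambda)$ count the sets that miss $\lambda$. It is Poisson with mean $q\sum_n\min\{\varphi_n(\lambda),b_n\}$. Put $Y=\min_{\lambda\in\Lambda}Y(\lambda)$.

**Lemma 1.** *If $\mathbb EY(\lambda)\ge\mu$ for every $\lambda\in\Lambda$, then*

$$\mathbb E\,4^{-Y}\le4^ke^{-\mu/2}\qquad\text{and}\qquad\Pr\{Y\ge1\}\ge\Pr\{\mathrm{Poi}(\mu)>k\}.$$

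*Proof.* Choose a largest subfamily with a common point in $\Lambda$, and let $\hat\lambda$ be its common point of least norm. The subfamily omits $Y$ sets. By maximality, each of them misses $\hat\lambda$.

The subfamily has no common point in the convex set $O=\{\lambda\in\Lambda:\|\lambda\|<\|\hat\lambda\|\}$. By Helly's theorem, at most $k$ of its members already have no common point in $O$. Call these the *basis*. Their common point of least norm in $\Lambda$ is again $\hat\lambda$.

Color each set red with probability $1/4$, and blue otherwise. Let $\lambda_R$ be the point of least norm in $\Lambda$ that lies in all red sets. Let $Y_b$ count the blue sets that miss $\lambda_R$, with $Y_b=\infty$ if $\lambda_R$ does not exist.

Given the family, the basis is red and the omitted sets are blue with probability at least $4^{-k}(3/4)^Y$. In that event $\lambda_R=\hat\lambda$ and $Y_b=Y$. Hence

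$$\mathbb E\,3^{-Y_b}\ge4^{-k}\,\mathbb E\,4^{-Y}.$$

The red and blue families are independent Poisson processes. Given the red family, $Y_b$ is thus infinite or Poisson with mean at least $3\mu/4$. So $\mathbb E\,3^{-Y_b}\le e^{-\mu/2}$, which proves the first claim.

For the second claim, assume $\mu>0$ and round all thresholds up to multiples of a small $\delta$. This enlarges the sets and leaves finitely many possible sets. The means $\mathbb EY(\lambda)$ remain at least $\mu'=\mu-q(N+1)\delta>0$.

The rounded family consists of $\mathrm{Poi}(\bar\nu)$ independent draws from one distribution, where $\bar\nu=q\sum_nb_n$. A draw misses any given point with probability at least $\epsilon=\mu'/\bar\nu$.

Take deterministic families of $n\to\infty$ sets whose frequencies converge to this distribution. Fact 1 applies with $r=(1-\epsilon+o(1))n$. Divide its bound by $\binom ni$ and pass to the limit. This shows that $i$ independent draws have a common point with probability at most $\Pr\{\mathrm{Bin}(i,\epsilon)\le k\}$.

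Averaging over $i\sim\mathrm{Poi}(\bar\nu)$ gives $\Pr\{Y=0\}\le\Pr\{\mathrm{Poi}(\mu')\le k\}$. Now let $\delta\to0$. □

**Lemma 2.** *Fix a period and a feasible profile. Let $\Lambda$ be a closed convex set that meets $\{\ell_0<\infty\}$. Suppose that $\ell_0+\sum_n\min\{\ell_n,B\}\ge dB$ on $\Lambda$, where $d\ge0$. For a random group $S$, put*

$$\mu=\frac{pd}J,\qquad\gamma=\frac1B\,\mathbb E\inf_{\lambda\in\Lambda}\Big[\frac{\ell_0(\lambda)}J+\sum_{n\in S}\ell_n(\lambda)\Big].$$

*Then*

$$\mu\le3(k+\gamma),\qquad\gamma\ge\Pr\{\mathrm{Poi}(\mu)>k\}, \tag{7}$$

$$\mu\le\psi(\gamma):=3\gamma+3k(2\gamma)^{\frac1{k+1}}. \tag{8}$$

*Proof.* Scale so that $B=1$, and let $q=p/J$. For a vector $\nu$ of nonnegative integers, define

$$g(\nu)=\inf_{\lambda\in\Lambda}\Big[\frac{\ell_0(\lambda)}J+\sum_n\nu_n\ell_n(\lambda)\Big].$$

This function is finite, and it is nondecreasing and concave in each coordinate. Any such function $f$ of one integer variable satisfies $f(i)\le f(0)+i(f(1)-f(0))$ for $i\ge0$. Consequently,

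$$\mathbb Ef(\mathrm{Poi}(q))\le f(0)+q\,(f(1)-f(0))\le\mathbb Ef(\mathrm{Bernoulli}(p_n/J)).$$

The events $n\in S$ are independent, with probabilities $p_n/J$. Replacing one coordinate at a time gives $\mathbb Eg(\nu)\le\gamma$ when the $\nu_n$ are independent $\mathrm{Poi}(q)$ variables.

Apply Lemma 1 with $\varphi_n=\ell_n$, with $b_0=d$, and with $b_n=1$ for $n\ge1$. Its hypothesis holds because $\min\{\ell_0,d\}+\sum_n\min\{\ell_n,1\}\ge d$ on $\Lambda$.

Let $\nu_n$ be the number of thresholds of agent $n\ge1$. Given these numbers, the agents' thresholds are uniform on $[0,1]$. So for each fixed $\lambda\in\Lambda$,

$$\mathbb E[Y\mid\nu]\le\mathbb E[Y(\lambda)\mid\nu]\le q\,\ell_0(\lambda)+\sum_n\nu_n\ell_n(\lambda).$$

Since $q\le1/J$, taking the infimum gives $\mathbb E[Y\mid\nu]\le g(\nu)$. Hence $\mathbb EY\le\gamma$.

Lemma 1 and Jensen's inequality now give $\mu\le2\ln4\,(k+\gamma)\le3(k+\gamma)$. Also $\gamma\ge\Pr\{Y\ge1\}$. This proves (7).

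To prove (8), note that

$$\Pr\{\mathrm{Poi}(\mu)>k\}=\mu^{k+1}\int_0^1\frac{u^ke^{-\mu u}}{k!}\,du.$$

The integral decreases in $\mu$. At $\mu=k+1$ the probability is at least $1/2$, because an integer Poisson mean is also a median. If $\mu\le k+1$, it follows that $2\gamma\ge(\mu/(k+1))^{k+1}$, which implies (8). If $\mu>k+1$, then $2\gamma\ge1$, and (8) follows from the first part of (7). □

*Proof of Theorem 1.* We treat both claims together.

- For capped regret, let $\Phi_t=D_t$ and $\Lambda=\mathbb R^k$.
- For ordinary regret, let $\Phi_t=\Gamma_t$ and take $\Lambda$ from Assumption 2.

In both cases Lemma 2 applies with $dB=\Phi_t(x_{t-1})$. In the first case this is (6). In the second it follows from weak duality and the bound $\ell_n\le B$ on $\Lambda$. By (5), the resulting $\gamma_t$ is the conditional expectation of $G(S_j)/B$ given the past.

Add a period $T+1$ with the costs of period $T$, so that $v_{T+1}=0$. A change of costs alters each $\Gamma_t(x\mid K)$ by at most $v_{t+1}$. Thus $|\Phi_{t+1}(x)-\Phi_t(x)|\le v_{t+1}$, and (4) gives

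$$\Gamma_{t+1}(x_t)\le\Gamma_t(x_{t-1})-\sum_jG(S_j)+v_{t+1}.$$

Summing through period $T+1$ yields

$$JB\sum_{t=1}^{T+1}\mathbb E\gamma_t\le W. \tag{9}$$

We also have

$$\sum_{t=1}^T\Phi_t(x_t)\le W+\sum_{t=2}^{T+1}\Phi_t(x_{t-1}). \tag{10}$$

The function $\psi$ is concave and increasing. By (8)–(10) and Jensen's inequality,

$$\mathbb E\sum_{t=1}^T\Phi_t(x_t)\le W+\frac{JBT}p\,\psi(w)\le5UT.$$

Finally, (4) gives $\Phi_t(x_t)\le\Gamma_t(x_t)\le W$. A clearing price of the empty group has $\ell_0=0$, which gives $\Phi_t\le NB$. □

## APPENDIX B
## PROOF OF THE REGRET LOWER BOUNDS

Each market below starts at $x_0=0$ and alternates between two cost profiles every $h\le T/2$ periods. There are at most $T/h$ switches. There are also at least $T/4$ disjoint pairs of periods $(t,t+h)$, and the two periods of a pair have different cost profiles. Unused agents have $X_n=\{0\}$.

Put $q=p/J$ and $\omega=\min\{1,w\}^{1/(k+1)}$. By the inequality of arithmetic and geometric means, $U\le(JB/p)(2w+k\omega)$. Hence either $U\le4W/(pT)$ or $U\le2JBk\omega/p$.

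### A. The Case $U\le4W/(pT)$

Let $C_0\equiv0$ and $h=\lfloor\min\{1/(2p),T/2\}\rfloor$. Then $Wh/T\ge H/16$.

Take $M=\lfloor H/(48B)\rfloor$ agents with positions $\theta_ne_1$, where $\theta_n\in[0,1]$. Their costs alternate between $B\theta_n$ and $B(1-\theta_n)$. The variation is at most $3MBT/h\le W$. The only price with $\ell_0<\infty$ is zero, so Assumption 2 holds and $D_t=\Gamma_t$.

An agent is idle throughout periods $t+1,\dots,t+h$ with probability at least $1-ph\ge1/2$. It then loses a total of $B$ in periods $t$ and $t+h$. Both expected regrets are therefore at least $MBT/8$, which proves (a) and (b) in this case.

### B. The Case $U\le2JBk\omega/p$

We use Kashin's theorem [22].

**Fact 2.** *There is an absolute $\kappa>0$ such that, whenever $k\le M/2$, some $k$-dimensional subspace of $\mathbb R^M$ satisfies $\|\pi\|_1\ge\kappa\sqrt M\|\pi\|_2$ for all its elements $\pi$.*

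Set

$$\eta=\min\{1/8,(\kappa/26)^2\},\qquad\varepsilon=\eta/32,\qquad C=4/\varepsilon,$$

$$M=\lfloor\varepsilon H/B\rfloor,\qquad h=\lceil5MBT/W\rceil.$$

Then $4k\le M\le N$, $h\le T/2$ and $qM\le2\varepsilon k\omega$. Moreover, $hp\le1+10\varepsilon k\omega/w$ and $2e\varepsilon\le1/e$. For $i\in\{k,s\}$ it follows that

$$hp\,(2e\varepsilon\omega)^i\le2e\varepsilon+10\varepsilon\,\frac{k\,e^{-i}\omega^{i+1}}w\le16\varepsilon. \tag{11}$$

Here we used $\omega^{k+1}\le w$ when $i=k$, and $e^{-s}\le w/k$ when $i=s<k$.

In both markets below, $Z=\{0\}$ and $C_0(0)=0$. Thus $\ell_0\equiv0$, and (2) forces every group to balance.

*Proof of (a).* Write the subspace of Fact 2 as $\{(\lambda\cdot a_n)_{n\le M}:\lambda\in\mathbb R^k\}$. Perturb the $a_n$ so that any $k$ of them are linearly independent and the inequality holds with $\kappa/2$.

If $|K|\le\eta M$, the Cauchy–Schwarz inequality gives $\sum_{n\in K}|\lambda\cdot a_n|\le\frac1{13}\sum_n|\lambda\cdot a_n|$. Hence $\frac32\sum_{n\in K}|\lambda\cdot a_n|\le\frac18\sum_{n\notin K}|\lambda\cdot a_n|$. The two sides are support functions, so

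$$\sum_{n\in K}\big[-\tfrac32,\tfrac32\big]a_n\subseteq\sum_{n\notin K}\big[-\tfrac18,\tfrac18\big]a_n. \tag{12}$$

Agent $n$ has position $\theta_na_n$ with $\theta_n\in[-1,1]$. Let $\zeta$ be a vertex of the feasible polytope $\{\theta\in[-1,1]^M:\sum_n\theta_na_n=0\}$. At least $M-k$ of its coordinates equal $\pm1$. The two cost profiles are $\pm B\zeta_n\theta_n$. The variation is at most $MB+4MBT/h\le W$.

Let $D^\pm$ be the capped gaps for the two profiles. We claim that every feasible $\theta$ satisfies

$$D^+(\theta)+D^-(\theta)\ge\eta MB. \tag{13}$$

Let $K$ be the union of the minimizing sets in (1). If $|K|>\eta M$, the charges alone prove (13).

Otherwise, (12) provides numbers $u_n^\pm\in[-1/8,1/8]$, for $n\notin K$, such that

$$\sum_{n\notin K}u_n^\pm a_n=-\sum_{n\in K}(\theta_n\mp\zeta_n/2)\,a_n.$$

Let $\theta^\pm$ equal $\theta$ on $K$ and $\pm\zeta/2+u^\pm$ elsewhere. Both profiles are feasible. Enlarging the exempted set can only reduce $\Gamma(\cdot\mid K)$, so

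$$D^+(\theta)+D^-(\theta)\ge B\,\zeta\cdot(\theta^+-\theta^-)\ge B\big(M-k-|K|-M/4\big)\ge\tfrac38MB.$$

This proves (13).

By linear independence, an agent can move only if its group contains at least $k$ of the other $M-1$ agents. In one period this has probability at most $p(eqM/k)^k\le p(2e\varepsilon\omega)^k$. By (11), the expected number of agents that move in $h$ periods is at most $16\varepsilon M=\eta M/2$.

By (6), each agent that moves changes $D^\pm$ by at most $B$. So (13) gives

$$\mathbb E\big[D_t(x_t)+D_{t+h}(x_{t+h})\big]\ge\eta MB/2.$$

Summing over the pairs yields $\mathbb ER_B(T)\ge\eta MBT/8$. □

*Proof of (b).* Use $L=\lfloor k/s\rfloor$ copies of the following market, on disjoint sets of $s$ coordinates. There are $s+1$ types, each with $M'=\lfloor M/(2k)\rfloor$ agents, and $\theta_n\in[-1,1]$.

- Agents of type $i\ge1$ have position $\theta_ne_i$ and cost zero.
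- Agents of type $0$ have position $-\theta_n(e_1+\dots+e_s)$ and alternating cost $\pm B\theta_n/4$.

At most $M$ agents are used, and the variation is at most $W$ as in (a).

Balance requires that, within a group, all types change their total $\theta$ by the same amount. The optimal change is limited by the type with the least room in the profitable direction. If that is type $0$, the zero price clears the group. If it is type $i\ge1$, one of the prices $\pm(B/4)e_i$ clears it, since all other types are then indifferent. So Assumption 2 holds, with $\Lambda$ a product of $\ell_1$-balls of radius $B/4$.

In one copy, let $\Theta$ be the total $\theta$ of type $0$. The gaps under the two cost profiles are $(B/4)(M'\pm\Theta)$. A group can change $\Theta$ only if it contains every type, and each of its type-$0$ members then contributes at most $2$. Since $qM'\le\varepsilon\omega$, inequality (11) gives

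$$\mathbb E|\Theta_{t+h}-\Theta_t|\le2M'hp\,(qM')^s\le32\varepsilon M'\le M'.$$

Each pair of periods therefore contributes at least $BM'/4$ per copy in expectation. As $LM'\ge M/(8s)$, we obtain $\mathbb ER(T)\ge MBT/(128s)$. □

## APPENDIX C
## PROOF OF THE THRESHOLD THEOREM

*(a)* While $D(x_t)>dB$, inequalities (4) and (7) show that the next period reduces the gap by at least $JB\Pr\{\mathrm{Poi}(pd/J)>k\}$ in conditional expectation. The total reduction is at most $W$. Summing over $t$ gives the bound on $\mathbb E\tau(d)$.

The first special case follows from the median property used in Lemma 2. For the second, $k!\le e\sqrt k(k/e)^k$ gives

$$\Pr\{\mathrm{Poi}(uk)=k+1\}\ge\frac{u}{2e\sqrt k}\,e^{-kI(u)}.$$

*(b)* Let $Z=\{0\}$, $C_0(0)=0$ and $x_0=0$. For $n=1,\dots,M$, put

$$a_n=(1,n,\dots,n^{k-1}),\qquad\zeta_n=(n-1)\bmod r.$$

Agent $n$ has position $\theta_na_n$ with $\theta_n\in[-1,1]$, and cost $2B\zeta_n\theta_n$. The initial gap is at most $rMB$.

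Fix $\lambda$ and let $f$ be the polynomial, of degree less than $k$, with $f(n)=\lambda\cdot a_n/(2B)$. An agent that is still at zero has $\ell_n(\lambda)=2B|f(n)-\zeta_n|$. Call $n$ *close* if $|f(n)-\zeta_n|<1/2$.

Divide the agents into $M/r$ consecutive blocks of length $r$. If a block contains two close agents, then $f$ is nonconstant and takes a value in $\{1/2,3/2,\dots,r-3/2\}$ between them. A nonconstant $f$ takes these values at fewer than $rk$ points. So at most $M/r+r^2k\le2M/r$ agents are close.

By (6), as long as fewer than $M/r$ agents have moved, $D>(1-3/r)MB$.

Any $k$ of the vectors $a_n$ are linearly independent. An agent can therefore move only in a group with at least $k$ other members. By the Chernoff bound, this has probability at most $pe^{-kI(u)}$ in each period.

Markov's inequality gives $\Pr\{\tau\le t\}\le\alpha t$, where $\alpha=rpe^{-kI(u)}$. Hence

$$\mathbb E\tau\ge\sum_{t\ge0}\max\{0,1-\alpha t\}\ge\frac1{2\alpha}.\qquad\square$$

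## APPENDIX D
## PROOFS OF THE EXTENSIONS

*Corollary 1.* Put $u_t=p\,\mathbb E\Gamma(x_t)/(JB)$ and $\bar\gamma_t=\mathbb E\gamma_t$. By (4), (8) and Jensen's inequality,

$$u_t\le u_{t-1}-p\bar\gamma_t,\qquad u_{t-1}\le\psi(\bar\gamma_t).$$

So in every period, either $\bar\gamma_t\ge u_{t-1}/6$ or $\bar\gamma_t\ge\frac12(u_{t-1}/(6k))^{k+1}$.

If the first alternative holds in at least $t/2$ of the first $t$ periods, then $u_t\le u_0e^{-pt/12}$. Otherwise the second holds in at least $t/2$ periods. Assuming $u_t>0$, each of these increases $u^{-k}$ by at least $\frac12kp(6k)^{-k-1}$, by convexity. This gives $u_t\le6k(24/(pt))^{1/k}$. □

*Corollary 2.* Let $B=1$, $\Lambda=\mathbb R^k$ and $\beta=\log_4(4k)$. Write $\|\lambda\|_0$ for the number of nonzero coordinates. In the proof of Lemma 2, add $\beta\|\lambda\|_0$ inside the infimum that defines $g$. The function $g$ remains nondecreasing and concave in $\nu$. The same argument then shows that

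$$Y'=\min_\lambda\big[Y(\lambda)+\beta\|\lambda\|_0\big]\qquad\text{satisfies}\qquad\mathbb EY'\le\gamma+\beta\sigma.$$

Apply Lemma 1 in the coordinate subspace of each $Q\subseteq\{1,\dots,k\}$ and sum:

$$\mathbb E\,4^{-Y'}\le\sum_Q4^{(1-\beta)|Q|}e^{-\mu/2}=(1+1/k)^ke^{-\mu/2}\le e^{1-\mu/2}.$$

Jensen's inequality gives $\mu\le2+3\gamma+3\beta\sigma$. Now use (9) and (10). □

*Corollary 3.* Since $C_0$ is closed and convex, the objective of (3) equals

$$\inf_{\lambda\in\Lambda}\Big\{\frac{\ell_0(\lambda)}J+\sum_{n\in S}\big[\lambda\cdot(y_n-x_n)-C_{n,t}(y_n)+C_{n,t}(x_n)\big]\Big\}.$$

Replace the graph of each $C_{n,t}$ over $X_n$ by its convex hull in $\mathbb R^{k+1}$. By the minimax theorem, the maximum of the relaxed problem is the dual value in (5).

The Shapley–Folkman lemma [23] states that a point of a sum of convex hulls in $\mathbb R^{k+1}$ can be represented with all but $k+1$ summands in the original sets. Take such a relaxed optimum and return the exceptional agents to their inherited positions. For every $\lambda\in\Lambda$, this changes each of their brackets by at most $B$. Hence $G(S)$ is at least the dual value minus $(k+1)B$.

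Lemma 2 uses only the convexity of the $\ell_n$, which still holds, as do (4) and weak duality. With $\mu=p\,\Gamma_t(x_{t-1})/(JB)$, inequality (7) gives $\mu\le9k+3\,\mathbb EG(S)/B$. The telescoping arguments (9) and (10), applied to the gains $G(S_j)$, finish the proof. □
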